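\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\rwd}{\mathit{rwd}}
\newcommand{\prwd}{\mathit{prwd}}
\newcommand{\lrwd}{\mathit{lrwd}}
\newcommand{\frwd}{\mathit{frwd}}

\title{Characterizations of Efficient Combinatorial Network Auctions\\ and Their Exact Worst-Case Deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network auction, buyers submit bids and decide which neighbors to invite. A mechanism is weakly incentive compatible (WIC) if no buyer gains by lowering her bids, withholding invitations, or both. For one item, Xiao, Lin, Khoussainov, and Song found the least utility that an efficient, individually rational, WIC mechanism must give each buyer, and showed that the seller can afford it. We find this least utility for every finite downward-closed allocation problem with convex valuation domains containing zero, and give a mechanism that attains it. We prove that the deficit of this mechanism, divided by the welfare, is at most half the entropy of the winners' shares of the welfare. For $n$ buyers with arbitrary monotone valuations over $m$ items, the best worst-case ratio of deficit to welfare among such mechanisms is exactly $\frac12\lambda(\min\{n,m\})$, where $\lambda$ interpolates $\log_2$ linearly between powers of two. Under full incentive compatibility the ratio is $n-1$. We also characterize when WIC needs no deficit. For buyers who either win or lose, this happens if and only if the feasible sets of winners form a matroid.
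\end{abstract}

\section{Introduction}

A seller in a social network knows few of her potential buyers and depends on them to bring in the rest. A buyer who does so creates competition for herself, so the mechanism has to compensate her. The VCG mechanism provides this compensation and allocates efficiently, but it can lose money~\cite{li17,lee16}. Indeed, even for one item, no mechanism is efficient, individually rational (IR), incentive compatible (IC), and weakly budget balanced (WBB)~\cite{takanashi,li20}.

Much of the literature gives up efficiency. This includes the information diffusion mechanism of Li et al.~\cite{li17}, multi-unit and combinatorial mechanisms~\cite{liu,fang,li24}, and recent randomized mechanisms~\cite{zhang26}. Characterizations of IC mechanisms for one item appear in~\cite{li20,bhatt}. For single-parameter buyers, Guo et al.~\cite{guo25} found the revenue-maximizing IC payments for two classes of monotone allocation rules. Their result covers the efficient sale of identical units to unit-demand buyers, which can still run a deficit.

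A second approach keeps efficiency and asks only for weak incentive compatibility (WIC), which deters underbidding and the withholding of invitations. Lee~\cite{lee16} and Jeong and Lee~\cite{jeong} designed single-item mechanisms of this kind. The work closest to ours is that of Xiao, Lin, Khoussainov, and Song~\cite{xiao}. They proved that an efficient IR mechanism for one item must give each agent at least her \emph{reward} under IC, and at least her \emph{participation reward} under WIC. Their participation VCG mechanism (PVCG) meets the second bound and is WBB. To our knowledge, it has not been determined what efficient WIC mechanisms must pay when several items are sold, or whether the seller can afford it.

\textbf{Contributions.} We answer both questions. The setting is any finite downward-closed allocation problem in which each agent's valuations form a convex set containing zero. Mechanisms may be randomized, and we place no limit on their running time.

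\noindent
1. We define the \emph{ladder reward} and prove that it is exactly the least utility of an agent in an efficient, IR, WIC mechanism. One mechanism, LVCG, attains it for all agents at all profiles. A companion formula handles IC (Theorems~\ref{th-lower} and~\ref{th-lvcg}). The two characterizations in~\cite{xiao} are the case of one item.

\noindent
2. We prove that, on every network, the deficit of LVCG is at most the welfare times half the entropy of the winners' shares (Theorem~\ref{th-entropy}). The bound depends on neither the size nor the depth of the network. With one winner it is zero, which recovers the budget balance of PVCG.

\noindent
3. We determine the optimal worst-case ratio of deficit to welfare in combinatorial auctions with monotone valuations, for every number of agents and items (Theorem~\ref{th-exact}). Replacing IC by WIC lowers it from $n-1$ to about $\frac12\log_2\min\{n,m\}$.

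\noindent
4. We give a necessary and sufficient condition for an efficient, IR, WIC, and WBB mechanism to exist (Theorem~\ref{th-wbb}). Matroids with additive weights satisfy it. Bipartite matchings can already force the largest deficit that Theorem~\ref{th-entropy} allows (Theorem~\ref{th-matching}).

Table~\ref{tbl} summarizes the deficits. Throughout the paper,
\[
\lambda(x):=\ell+\frac{x-2^\ell}{2^\ell}\qquad\text{for }2^\ell\le x\le 2^{\ell+1},\quad \ell=0,1,2,\dots
\]
This function is increasing and concave. It satisfies $\lambda(2x)=\lambda(x)+1$ and $\lfloor\log_2x\rfloor\le\lambda(x)\le\log_2x$.

\begin{table}[ht]
\centering
\caption{Optimal worst-case ratio of deficit to welfare among efficient IR mechanisms}
\label{tbl}
\smallskip
\begin{tabular}{llll}
\toprule
Environment & Incentives & Ratio & Reference\\
\midrule
One item & WIC & $0$ & \cite{jeong,xiao}\\
Matroid with additive weights & WIC & $0$ & Corollary~\ref{cor-matroid}\\
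Any environment with at most $k$ winners & WIC & $\le\frac12\lambda(k)$ & Theorem~\ref{th-entropy}\\
$n$ agents, $m$ items, monotone valuations & WIC & $\frac12\lambda(\min\{n,m\})$ & Theorem~\ref{th-exact}\\
$n$ agents, $m$ items, monotone valuations & IC & $n-1$ & Theorem~\ref{th-exact}, cf.~\cite{takanashi,xiao}\\
\bottomrule
\end{tabular}
\end{table}

\section{The Model and Definitions}

There are a seller $s$ and a set $N=\{1,\dots,n\}$ of agents. We first describe what is for sale.

\begin{defn}(\textbf{Environment})
An \emph{environment} specifies, for each agent $i$, a finite set $\Omega_i$ of \emph{bundles} containing $\emptyset$ and a convex set $V_i$ of \emph{valuations} containing the zero function. A valuation is a function $v_i:\Omega_i\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. The environment also specifies a nonempty set of \emph{feasible allocations} in $\Omega_1\times\dots\times\Omega_n$. A feasible allocation remains feasible when any agent's bundle is replaced by $\emptyset$.
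\end{defn}

We write $b\le v_i$ if $b(x)\le v_i(x)$ for every bundle $x$. In the \emph{combinatorial auction} with $m\ge1$ items, bundles are sets of items, feasible allocations consist of disjoint bundles, and $V_i$ consists of all monotone valuations. The case $m=1$ is the single-item auction. (The requirement in~\cite{xiao} that the item always be allocated affects only how an efficient mechanism breaks ties.)

The \emph{type} of agent $i$ is a pair $(v_i,r_i)$, where $v_i\in V_i$ and $r_i\subseteq N\setminus\{i\}$ is the set of agents she can invite. Every such pair is a possible type. She may report any \emph{bid} $b\in V_i$ and any set $\rho\subseteq r_i$. A \emph{profile} consists of the seller's neighbor set $r_s$ and one pair for each agent. Its \emph{spreading graph} has an edge from $i\in N\cup\{s\}$ to every member of $r_i$. The agents reachable from $s$ are \emph{activated}, and $A$ denotes the set of these agents. Whether an agent is activated does not depend on her own report.

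\begin{defn}(\textbf{Mechanism})
A \emph{mechanism} maps $r_s$ and the reports of the activated agents to a feasible allocation and payments, possibly at random. Other agents get $\emptyset$ and pay nothing. An agent's \emph{utility} is the expectation of her true value for her bundle minus her payment. The \emph{revenue} is the expected sum of the payments, and the \emph{deficit} is its negative.
\end{defn}

\begin{defn}(\textbf{Incentives})
A mechanism is \emph{IR} if a truthful agent always has nonnegative utility. It is \emph{IC} if, whatever the others report, an agent of type $(v_i,r_i)$ cannot increase her utility by reporting $(b,\rho)$ with $b\in V_i$ and $\rho\subseteq r_i$. It is \emph{WIC} if this holds for all such reports with $b\le v_i$.
\end{defn}

Fix a profile. For $S\subseteq N$, let $H(S)$ be the maximum of $\sum_{j\in S}v_j(x_j)$ over feasible allocations $x$, and put $H^*=H(A)$. Let $H_i(b,S)$ be the same maximum with $v_i$ replaced by $b$. It is nondecreasing in $b$ and in $S$, and $H_i(0,S)=H(S\setminus\{i\})$.

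\begin{defn}(\textbf{Efficiency} and \textbf{Deficit Ratio})
A mechanism is \emph{efficient} if, at every profile, its allocation has reported welfare $H^*$ with probability one. Its \emph{deficit ratio} is the least $\delta\ge0$ such that the deficit is at most $\delta H^*$ at every profile, or $\infty$ if there is no such $\delta$. It is \emph{WBB} if this ratio is $0$.
\end{defn}

When agents are truthful, the deficit of an efficient mechanism is the sum of their utilities minus $H^*$.

For $i\in A$, let $T_i$ be the set of $j\in A$ such that every path from $s$ to $j$ contains $i$. In particular, $i\in T_i$. These sets are the subtrees of the dominator tree of the spreading graph~\cite{lt}. That is, there is a tree on $A\cup\{s\}$ rooted at $s$ in which $T_i$ consists of $i$ and her descendants. The \emph{children} of an agent or of $s$ always refer to this tree.

\section{Rewards and Efficiency}

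Fix a profile and an agent $i\in A$. For $\rho\subseteq r_i$, let $A_i(\rho)\subseteq A$ be the activated set when $i$ invites only $\rho$. Thus $A_i(\emptyset)=(A\setminus T_i)\cup\{i\}$. The optimal welfare when she reports $(b,\rho)$ is
\[
h(b,\rho):=H_i(b,A_i(\rho)).
\]
In this notation, the reward and the participation reward of~\cite{xiao} are
\[
\rwd_i:=h(v_i,r_i)-h(0,\emptyset)=H^*-H(A\setminus T_i),\qquad
\prwd_i:=h(v_i,\emptyset)-h(0,\emptyset).
\]
With several items, we must account for sequences in which changes of bid alternate with new invitations.

\begin{defn}(\textbf{Ladder Rewards})
A \emph{ladder} for agent $i$ consists of bids $0=b_0,b_1,\dots,b_q=v_i$ in $V_i$ and sets $\rho_1\subseteq\dots\subseteq\rho_q\subseteq r_i$, where $q\ge1$. Its \emph{gain} is
\[
\sum_{t=1}^q\bigl(h(b_t,\rho_t)-h(b_{t-1},\rho_t)\bigr).
\]
The ladder is \emph{rising} if $b_0\le b_1\le\dots\le b_q$. The \emph{ladder reward} $\lrwd_i$ is the supremum of the gains of rising ladders. The \emph{free ladder reward} $\frwd_i$ is the supremum over all ladders.
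\end{defn}

\begin{lemma}\label{lem-order}
For every $i\in A$, we have $0\le\prwd_i\le\lrwd_i\le\frwd_i\le\rwd_i$. In the combinatorial auction, $\frwd_i=\rwd_i$.
\end{lemma}

\begin{proof}
The ladder with $q=1$ and $\rho_1=\emptyset$ is rising and has gain $\prwd_i\ge0$. The gain of any ladder equals
\[
h(v_i,\rho_q)-h(0,\rho_1)-\sum_{t=1}^{q-1}\bigl(h(b_t,\rho_{t+1})-h(b_t,\rho_t)\bigr).
\]
This is at most $\rwd_i$ because $h$ is nondecreasing in $\rho$.

In the combinatorial auction, let $b_1$ offer $M>H^*$ for the set of all items and $0$ for every other bundle. Then $h(b_1,\rho)=M$ for all $\rho\subseteq r_i$. The ladder with bids $0,b_1,v_i$ and sets $\emptyset,r_i$ has gain $\rwd_i$.
\end{proof}

The next theorem shows that ladder rewards cannot be avoided. Its proof chains incentive constraints in the usual way~\cite{holmstrom,rochet}; see~\cite{ks} for one-directional constraints on one-dimensional types.

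\begin{theo}\label{th-lower}
Consider an efficient IR mechanism in any environment, and a truthful activated agent $i$.
\begin{enumerate}
\item[(a)] If the mechanism is WIC, her utility is at least $\lrwd_i$.
\item[(b)] If the mechanism is IC, her utility is at least $\frwd_i$.
\end{enumerate}
\end{theo}

\begin{proof}
Fix the other reports. Let $U(b,\rho)$ be the utility of $i$ when her type is $(b,\rho)$ and she is truthful. Take $\rho\subseteq r_i$ and $b,b'\in V_i$, with $b\le b'$ in Part~(a). We claim that
\begin{equation}\label{eq-envelope}
U(b',\rho)-U(b,\rho)\ge h(b',\rho)-h(b,\rho).
\end{equation}
For a positive integer $K$, put $\Delta=(b'-b)/K$ and $c_l=b+l\Delta\in V_i$ for $0\le l\le K$. Let $x_l$ be the bundle that $i$ receives on reporting $(c_l,\rho)$. The type $(c_{l+1},\rho)$ does not gain from this report, so
\[
U(c_{l+1},\rho)-U(c_l,\rho)\ge\mathbb E[\Delta(x_l)].
\]
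For $l\ge1$, the allocation chosen at $c_l$ is optimal there and is also available at $c_{l-1}$. Hence $\Delta(x_l)\ge h(c_l,\rho)-h(c_{l-1},\rho)$ with probability one. Summing over $l=0,\dots,K-1$ gives
\[
U(b',\rho)-U(b,\rho)\ge\mathbb E[\Delta(x_0)]+h(c_{K-1},\rho)-h(b,\rho)\ge h(b',\rho)-h(b,\rho)-2\|\Delta\|_\infty.
\]
Letting $K\to\infty$ proves~\eqref{eq-envelope}.

Now take a ladder, which is rising in Part~(a). Withholding invitations is not profitable, so $U$ is nondecreasing in $\rho$. Therefore
\[
U(v_i,r_i)\ge U(0,\rho_1)+\sum_{t=1}^q\bigl(U(b_t,\rho_t)-U(b_{t-1},\rho_t)\bigr).
\]
The first term is nonnegative by IR, and the sum is at least the gain of the ladder by~\eqref{eq-envelope}.
\end{proof}

\textbf{Remark:} The proof uses only the withholding of invitations and arbitrarily small changes of bid. By Lemma~\ref{lem-order}, deterring these deviations already forces the full reward in the combinatorial auction. So even for one item, the IC hypothesis in~\cite[Theorem~1]{xiao} can be weakened in this way.

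We now give each agent exactly the amount in Theorem~\ref{th-lower}(a).

\begin{quote}
\textbf{The Ladder VCG Mechanism (LVCG)}:\\
Choose an allocation to the activated agents that maximizes the reported welfare, with any rule for ties. Charge each activated agent $i$ her bid for her bundle, and pay her $\lrwd_i$, computed at the reported profile.
\end{quote}

\begin{theo}\label{th-lvcg}
In every environment, LVCG is efficient, IR, and WIC. At every profile, it maximizes the revenue among all mechanisms with these properties. The same statements hold with IC in place of WIC if $\frwd_i$ is paid in place of $\lrwd_i$.
\end{theo}

\begin{proof}
Since $A_i(\rho)\subseteq A$, the payments use only the reports of activated agents. Efficiency holds by construction. A truthful activated agent has utility $\lrwd_i\ge0$, which gives IR.

Suppose that an agent of type $(v_i,r_i)$ reports $(b,\rho)$ with $b\le v_i$ and $\rho\subseteq r_i$. Let $x$ be her bundle and $L$ her ladder reward at the reported profile. The chosen allocation is also available when she reports $(v_i,\rho)$, so her utility is
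\[
L+v_i(x)-b(x)\le L+h(v_i,\rho)-h(b,\rho).
\]
Append the bid $v_i$ and the set $\rho$ to any rising ladder for $(b,\rho)$. The result is a rising ladder for $(v_i,r_i)$ whose gain is larger by $h(v_i,\rho)-h(b,\rho)$. Thus the right-hand side is at most her truthful utility, which proves WIC. For IC, repeat the argument with arbitrary $b$ and arbitrary ladders. Revenue optimality follows from Theorem~\ref{th-lower}.
\end{proof}

\begin{example}{\em
Consider the combinatorial auction with items $e,f$ on the path $s\to1\to2$. Agent $1$ has value $1$ for any bundle containing $e$, and agent $2$ has value $1$ for any bundle containing $f$. All other values are $0$. Then $H^*=2$ and both participation rewards equal $1$. Let $b_1\le v_1$ offer $1$ for $\{e,f\}$ and nothing for smaller bundles. For agent $1$, the ladder with bids $0,b_1,v_1$ and sets $\emptyset,\{2\}$ has gain $(1-0)+(2-1)=2$. Every efficient, IR, WIC mechanism therefore has deficit at least $2+1-2=1$.}
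\end{example}

\section{The Deficit}

The example shows that budget balance can fail with two items. We now determine how large the failure can be.

Fix a profile and an optimal allocation $x^*$ to the activated agents. Put $w_j=v_j(x^*_j)$ and $w(S)=\sum_{j\in S}w_j$. Call $j$ a \emph{winner} if $w_j>0$. Restricting $x^*$ to $A\setminus R$ shows that
\begin{equation}\label{eq-loss}
H^*-H(A\setminus R)\le w(R)\qquad\text{for all }R\subseteq A.
\end{equation}
In particular, $\rwd_i\le w(T_i)$. Summing this bound would count a winner once for each of her ancestors. The key lemma avoids this by setting the gain of an agent against the rewards of her children.

\begin{lemma}\label{lem-local}
For every rising ladder of an agent $i\in A$, her children can be ordered as $c_1,\dots,c_d$, where $d\ge0$, so that the gain is at most
\[
\rwd_i-\sum_{j=1}^d\rwd_{c_j}+\sum_{j=1}^d\min\{w(T_{c_j}),w(R_j)\}.
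\]
Here $R_j:=\{i\}\cup T_{c_{j+1}}\cup\dots\cup T_{c_d}$ for $0\le j\le d$.
\end{lemma}

\begin{proof}
Let $c$ be a child of $i$. We first show that $A_i(\rho)$ contains either all of $T_c$ or none of it. If $c$ is not activated, neither is any member of $T_c$. Suppose that $c$ is activated. In the original graph, a simple path from $s$ to a member of $T_c$ visits $i$ and later $c$. Its part from $c$ onward avoids $i$, so that member is still activated.

Order the children by the first step of the ladder at which they are activated. Break ties arbitrarily and put those never activated last. Define $S_j=(A\setminus R_j)\cup\{i\}$, so that $A_i(\emptyset)=S_0\subset\dots\subset S_d=A$. Each $A_i(\rho_t)$ equals some $S_j$, and $j$ is nondecreasing in $t$. Merge the steps with the same activated set, and insert a step with no change of bid for each $S_j$ that does not occur. We obtain bids $0=\beta_0\le\beta_1\le\dots\le\beta_{d+1}=v_i$ such that the gain is $\gamma_0+\dots+\gamma_d$, where
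\[
\gamma_j=H_i(\beta_{j+1},S_j)-H_i(\beta_j,S_j).
\]

Let $F_j=H^*-H_i(\beta_j,S_j)$ be the welfare still missing before step $j$. Then $F_0=\rwd_i$ and $\gamma_d=F_d$. Since $H_i(\beta_j,S_j)\ge H(A\setminus R_j)$, inequality~\eqref{eq-loss} gives $F_j\le w(R_j)$.

For $1\le j\le d$, we bound $H_i(\beta_j,S_{j-1})$ in two ways. Since $S_{j-1}\subseteq S_j$, it is at most $H^*-F_j$. Since $S_{j-1}\subseteq A\setminus T_{c_j}$ and $\beta_j\le v_i$, it is also at most $H(A\setminus T_{c_j})=H^*-\rwd_{c_j}$. The second bound is where we need the ladder to be rising. It follows that
\[
\gamma_{j-1}\le F_{j-1}-\max\{F_j,\rwd_{c_j}\}=F_{j-1}-F_j-\rwd_{c_j}+\min\{\rwd_{c_j},F_j\}.
\]
Sum over $j$, add $\gamma_d=F_d$, and use $\rwd_{c_j}\le w(T_{c_j})$ and $F_j\le w(R_j)$ inside the minimum.
\end{proof}

The last sum in Lemma~\ref{lem-local} is the cost of assembling $T_i$ by merges, if each merge costs the weight of its lighter side. Such costs are familiar from divide-and-conquer recurrences~\cite{mcilroy}. We bound them with two potentials. For $S\subseteq A$, let $k(S)$ be the number of winners in $S$, and put
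\[
\Phi_1(S)=\frac12\sum_{j\in S:\,w_j>0}w_j\log_2\frac{w(S)}{w_j},\qquad
\Phi_2(S)=\frac12\,w(S)\,\lambda(k(S)).
\]
Both are defined to be $0$ if $w(S)=0$. Both vanish on singletons.

\begin{lemma}\label{lem-merge}
For $\Phi\in\{\Phi_1,\Phi_2\}$ and disjoint sets $S,S'\subseteq A$,
\[
\Phi(S\cup S')\ge\Phi(S)+\Phi(S')+\min\{w(S),w(S')\}.
\]
\end{lemma}

\begin{proof}
Equality holds if either set has weight zero. Otherwise, let $p=w(S)/w(S\cup S')$ and divide the inequality by $w(S\cup S')/2$. For $\Phi_1$ it becomes
\[
-p\log_2p-(1-p)\log_2(1-p)\ge2\min\{p,1-p\}.
\]
This holds because the left side is concave and the two sides agree at $p=0,\frac12,1$. For $\Phi_2$, with $k=k(S)$ and $k'=k(S')$, it becomes
\[
\lambda(k+k')\ge p\lambda(k)+(1-p)\lambda(k')+2\min\{p,1-p\}.
\]
The right side is linear in $p$ on $[0,\frac12]$ and on $[\frac12,1]$, so three values of $p$ suffice. The cases $p=0,1$ follow from monotonicity of $\lambda$. For $p=\frac12$, concavity gives $\frac12(\lambda(k)+\lambda(k'))+1\le\lambda(\frac{k+k'}2)+1=\lambda(k+k')$.
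\end{proof}

\begin{theo}\label{th-entropy}
Consider any environment and any profile with $H^*>0$. Suppose that an optimal allocation has $k$ winners, who contribute fractions $p_1,\dots,p_k$ of $H^*$. Then the deficit of LVCG is at most
\[
\frac{H^*}2\cdot\min\Bigl\{\sum_{j=1}^kp_j\log_2\frac1{p_j},\ \lambda(k)\Bigr\}.
\]
If $H^*=0$, the deficit is $0$.
\end{theo}

\begin{proof}
If $H^*=0$, all ladder rewards vanish by Lemma~\ref{lem-order}. Otherwise, let $\Phi\in\{\Phi_1,\Phi_2\}$ and take a rising ladder of an agent $i$. In the notation of Lemma~\ref{lem-local}, $R_{j-1}$ is the disjoint union of $T_{c_j}$ and $R_j$. Lemma~\ref{lem-merge} gives
\[
\min\{w(T_{c_j}),w(R_j)\}\le\Phi(R_{j-1})-\Phi(R_j)-\Phi(T_{c_j}).
\]
Substitute this into Lemma~\ref{lem-local}, recalling that $R_0=T_i$ and $R_d=\{i\}$. The resulting bound does not depend on the order of the children, so it holds for the supremum over rising ladders:
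\[
\lrwd_i\le\bigl(\rwd_i+\Phi(T_i)\bigr)-\sum_{c\text{ child of }i}\bigl(\rwd_c+\Phi(T_c)\bigr).
\]
These inequalities telescope over the dominator tree. By~\eqref{eq-loss} and Lemma~\ref{lem-merge},
\[
\sum_{i\in A}\lrwd_i\le\sum_{c\text{ child of }s}\bigl(\rwd_c+\Phi(T_c)\bigr)\le w(A)+\Phi(A)=H^*+\Phi(A).
\]
Thus the deficit is at most $\min\{\Phi_1(A),\Phi_2(A)\}$, which is the stated bound.
\end{proof}

We next show that the bound $\frac12\lambda(k)$ is attained for every $k$. Part~(b) is included for comparison. For one item, it follows from~\cite{xiao} and the worst-case deficit of VCG noted in~\cite{takanashi}.

\begin{theo}\label{th-exact}
Consider the combinatorial auction with $n\ge1$ agents and $m\ge1$ items.
\begin{enumerate}
\item[(a)] The least deficit ratio of an efficient, IR, WIC mechanism is exactly $\frac12\lambda(\min\{n,m\})$.
\item[(b)] The least deficit ratio of an efficient, IR, IC mechanism is exactly $n-1$.
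\end{enumerate}
\end{theo}

\begin{proof}
Part (a): Let $k=\min\{n,m\}$. There are at most $k$ winners, so Theorems~\ref{th-lvcg} and~\ref{th-entropy} give the upper bound.

For the lower bound, let $\ell=\lfloor\log_2k\rfloor$. Take the complete binary tree of depth $\ell$ and attach two new leaves to each of $k-2^\ell$ of its leaves. Identify the $k$ leaves of the resulting tree $B$ with $k$ of the items. For a node $z$, let $L_z$ be the set of leaves in its subtree, and let $\mu(z)=2^{-\mathrm{depth}(z)}$. Extending $\mu$ additively to sets of leaves, we have $\mu(L_z)=\mu(z)$. Put $y_z=\mu(z)$ if $z$ is a leaf, and $y_z=\mu(z)/2$ otherwise. The sum of $\mu$ over internal nodes is $\ell+(k-2^\ell)2^{-\ell}=\lambda(k)$. Hence
\begin{equation}\label{eq-total}
\sum_{z\in B}y_z=1+\tfrac12\lambda(k).
\end{equation}
We also have
\begin{equation}\label{eq-cover}
y_{z'}\le\mu(L_{z'}\setminus L_z)\qquad\text{whenever $z'$ is outside the subtree of $z$.}
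\end{equation}
Indeed, if $z'$ is a proper ancestor of $z$, one of its two branches avoids $L_z$ and has mass $\mu(z')/2$. Otherwise $L_{z'}$ and $L_z$ are disjoint.

Partition $B$ into $k$ downward paths by joining each internal node to the left node immediately below it. Assign one agent to each path. Any further agents remain unactivated. The agent of a path $P$ has the valuation
\[
v(X)=\max\{y_z: z\in P,\ L_z\subseteq X\},\qquad\text{where }\max\emptyset=0.
\]
She invites the other agents whose top node has its parent in $P$. The seller invites the agent whose path contains the root. The welfare of any allocation is a sum of values $y_z\le\mu(L_z)$ over nodes with disjoint sets $L_z$, so it is at most $1$. Giving each leaf to the agent whose path contains it shows that $H^*=1$.

Consider the agent $i$ of a path $z_1,\dots,z_q$, listed from the top. Let $b_t$ be defined like her valuation, but from the nodes $z_1,\dots,z_t$ only. Let $\rho_t$ consist of her neighbors whose top node has its parent among $z_1,\dots,z_{t-1}$. This is a rising ladder. When she reports $(b_{t-1},\rho_t)$, the nodes used to define the activated agents' bids are exactly those outside the subtree of $z_t$. By~\eqref{eq-cover},
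\[
h(b_{t-1},\rho_t)\le1-\mu(z_t).
\]
When she reports $(b_t,\rho_t)$, give $L_{z_t}$ to her and every other leaf to the agent whose path contains it. These agents are activated, distinct, and different from $i$. Thus
\[
h(b_t,\rho_t)\ge1-\mu(z_t)+y_{z_t}.
\]
It follows that $\lrwd_i\ge y_{z_1}+\dots+y_{z_q}$. By Theorem~\ref{th-lower} and~\eqref{eq-total}, the deficit is at least $\frac12\lambda(k)$.

\smallskip\noindent
Part (b): By Theorem~\ref{th-lvcg} and Lemma~\ref{lem-order}, the least deficit at a profile is $\sum_{i\in A}\rwd_i-H^*\le(n-1)H^*$. Equality holds on a path of $n$ agents in which only the last agent has a nonzero valuation.
\end{proof}

\textbf{Remark:} The lower bound in Part~(a) works for any partition of $B$ into downward paths. If each node is its own path, we get $2k-1$ single-minded agents and ladders of one step. So the ratio $\frac12\lambda(k)$ is also forced when each agent wants a publicly known bundle and can understate only one number.

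\section{Weak Budget Balance}

We now identify the environments in which no deficit is needed.

\begin{defn}(\textbf{Diminishing Returns})
An environment has \emph{diminishing returns} if, for all valuations $v_1,\dots,v_n$, all $S\subseteq N$, $i\in S$, $j\in N\setminus S$, and all $b\in V_i$ with $b\le v_i$,
\begin{equation}\label{eq-dr}
H(S\cup\{j\})-H_i(b,S\cup\{j\})\le H(S)-H_i(b,S).
\end{equation}
\end{defn}

In words, raising a bid never adds more welfare in a larger market. The case $b=0$ says that $H$ is submodular, which is the bidder submodularity of Ausubel and Milgrom~\cite{am}.

\begin{theo}\label{th-wbb}
For every environment, the following are equivalent.
\begin{enumerate}
\item[(a)] Some efficient, IR, WIC mechanism is WBB.
\item[(b)] Some efficient, IR, WIC mechanism has nonnegative revenue whenever the seller and the activated agents form a directed path.
\item[(c)] The environment has diminishing returns.
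\end{enumerate}
When they hold, $\lrwd_i=\prwd_i$ for every activated agent at every profile.
\end{theo}

\begin{proof}
Clearly (a) implies (b). Assume (b) and take $S,i,j,b$ as in~\eqref{eq-dr}. Form a path from $s$ through $S\setminus\{i\}$, then $i$, then $j$. On a path, an agent's participation reward is her marginal contribution to the set of her predecessors. These rewards therefore sum to $H^*$. By (b) and Theorem~\ref{th-lower}, the ladder rewards sum to at most $H^*$. Lemma~\ref{lem-order} now forces $\lrwd_i=\prwd_i$. The ladder with bids $0,b,v_i$ and sets $\emptyset,\{j\}$ then gives
\[
H_i(b,S)-H(S\setminus\{i\})+H(S\cup\{j\})-H_i(b,S\cup\{j\})\le H(S)-H(S\setminus\{i\}),
\]
which is~\eqref{eq-dr}.

Assume (c) and take a rising ladder of an agent $i$. Apply~\eqref{eq-dr} with $b_t$ in place of $v_i$ and $b_{t-1}$ in place of $b$, adding the agents of $A_i(\rho_t)\setminus A_i(\emptyset)$ one at a time. We get
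\[
h(b_t,\rho_t)-h(b_{t-1},\rho_t)\le h(b_t,\emptyset)-h(b_{t-1},\emptyset).
\]
Summing over $t$ shows that the gain is at most $\prwd_i$. Hence $\lrwd_i=\prwd_i$.

List the activated agents by nondecreasing distance from $s$, and let $P_i$ be the set of agents listed before $i$. Every member of $T_i\setminus\{i\}$ is strictly farther from $s$ than $i$ is, so $P_i\subseteq A\setminus T_i$. Submodularity of $H$ gives
\[
\prwd_i=H((A\setminus T_i)\cup\{i\})-H(A\setminus T_i)\le H(P_i\cup\{i\})-H(P_i).
\]
The right-hand sides sum to $H^*$. Thus LVCG is WBB, and (a) holds.
\end{proof}

We apply the theorem to two standard families. In a \emph{set-system environment}, a finite ground set is partitioned into $E_1,\dots,E_n$ and carries a nonempty downward-closed family $\mathcal I$. Agent $i$ receives a subset of $E_i$ and may have any nonnegative additive valuation on $E_i$. An allocation is feasible if the union of its bundles is in $\mathcal I$. If every $E_i$ is a singleton, each agent simply wins or loses. Matroids are known to play a special role in auctions without networks~\cite{bdsv,drs}, and the same is true here.

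\begin{corollary}\label{cor-matroid}
If $\mathcal I$ is a matroid, then the set-system environment has an efficient, IR, WIC, and WBB mechanism. If every $E_i$ is a singleton, the converse also holds.
\end{corollary}

\begin{proof}
Let $\mathcal I$ be a matroid with rank function $\mathrm{rk}$. For $\tau\ge0$, let $Y_\tau$ be the set of elements of weight above $\tau$ that belong to agents in $S\setminus\{i\}$. Let $X'_\tau\subseteq X_\tau\subseteq E_i$ be the sets of elements of weight above $\tau$ under $b$ and $v_i$, respectively. Optimality of the greedy algorithm gives
\[
H(S)-H_i(b,S)=\int_0^\infty\bigl(\mathrm{rk}(Y_\tau\cup X_\tau)-\mathrm{rk}(Y_\tau\cup X'_\tau)\bigr)\,d\tau.
\]
Enlarging $S$ enlarges $Y_\tau$, which cannot increase the integrand because $\mathrm{rk}$ is submodular. So~\eqref{eq-dr} holds.

For the converse, identify agents with elements and give every element weight $1$. By Theorem~\ref{th-wbb}, $H$ is submodular. Take $I,J\in\mathcal I$ with $|I|<|J|$. If no element of $J\setminus I$ can be added to $I$, each has marginal contribution zero to $I$. Submodularity then gives $H(I\cup J)=|I|<|J|$, a contradiction. Hence $\mathcal I$ is a matroid.
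\end{proof}

For matroids, LVCG pays participation rewards, so $2n+1$ runs of the greedy algorithm compute it. An example is the sale of identical units to agents with nonincreasing marginal values, where underbidding means lowering marginal values. Here the matroid is uniform, its elements are the marginal values, and ties favor an agent's earlier units.

For distinct items, the additive valuations cannot be extended at all. This is a maximal-domain statement in the style of~\cite{am}.

\begin{corollary}\label{cor-additive}
Suppose that $m$ items are sold to $n\ge3$ agents, and that all agents have the same convex domain $V$ of monotone valuations, containing all nonnegative additive ones. An efficient, IR, WIC, and WBB mechanism exists if and only if every valuation in $V$ is additive.
\end{corollary}

\begin{proof}
Additive valuations give a partition matroid on agent--item pairs, so Corollary~\ref{cor-matroid} applies.

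Suppose that $g\in V$ is not additive. Choose a minimal set $X$ with $\varepsilon:=g(X)-\sum_{x\in X}g(\{x\})\ne0$, and choose distinct $e,f\in X$. Then $g$ is additive on the proper subsets of $X$. We violate~\eqref{eq-dr} with $S=\{1,2\}$, $i=1$, and $j=3$. Additive values not specified below are zero. Let $M$ be so large that every optimal allocation gives an item valued at $M$ to the agent who values it so, if she is present. Agent $3$ is additive with value $M$ for $f$. When stating welfare, we omit multiples of $M$, since they cancel in~\eqref{eq-dr}.

If $\varepsilon>0$, let $v_2=g$. Let $v_1$ be additive with value $M$ for each item outside $X$ and $g(\{e\})+\varepsilon$ for $e$. Obtain $b$ from $v_1$ by lowering the value of $e$ to zero. Without agent $3$, the optimal welfare is $g(X)$ under both $v_1$ and $b$. With agent $3$, it is $g(X\setminus\{f\})+\varepsilon$ under $v_1$ and $g(X\setminus\{f\})$ under $b$.

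If $\varepsilon<0$, put $\theta=g(\{e\})+\varepsilon=g(X)-g(X\setminus\{e\})\ge0$ and let $v_1=g$. Let $v_2$ be additive with value $M$ for each item outside $X$ and $\theta$ for $e$. Let $b$ be additive with value $\theta$ for $e$ and $g(\{x\})$ for each $x\in X\setminus\{e\}$. Then $b(Y)=b(Y\cap X)\le g(Y\cap X)\le g(Y)$ for every $Y$, so $b\le v_1$. Without agent $3$, the optimal welfare is again $g(X)$ under both bids. With agent $3$, it is $g(X\setminus\{f\})$ under $v_1$ and $g(X\setminus\{f\})+\varepsilon$ under $b$.

In both cases the left side of~\eqref{eq-dr} is $|\varepsilon|$ and the right side is $0$.
\end{proof}

Finally, the deficit need not stay small in environments close to matroids. Bipartite matchings are the common independent sets of two matroids, and they already attain the bound of Theorem~\ref{th-entropy}.

\begin{theo}\label{th-matching}
For every $k=2^\ell$, there is a bipartite graph with $k$ vertices on each side with the following property. In the set-system environment whose agents are its edges and whose feasible sets are its matchings, the least deficit ratio of an efficient, IR, WIC mechanism is $\frac12\log_2k$.
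\end{theo}

\begin{proof}
The upper bound follows from Theorem~\ref{th-entropy}. Let the vertices be $e_1,\dots,e_k$ and $f_1,\dots,f_k$. Consider the intervals obtained from $\{1,\dots,k\}$ by repeated halving, including $\{1,\dots,k\}$ itself. An interval $\{j\}$ owns the edge $e_jf_j$. A longer interval $J$ owns the edges $e_jf_{j+|J|/2}$ for $j$ in its left half. Every edge $e_jf_l$ has $j\le l$ and is owned by the smallest of these intervals that contains $j$ and $l$. There are $k+k\ell/2$ edges. Give each the value $1$, so that $H^*=k$.

In the spreading graph, the agents of each interval form a directed path. The last of them invites the first agent of each half of the interval, if it has halves. The seller invites the first agent of $\{1,\dots,k\}$.

Let $i$ be the $t$-th agent of an interval $J$. Then $T_i$ consists of $i$, the later agents of $J$, and the agents of all proper subintervals of $J$. Consider the $k-|J|$ vertices $e_j$ with $j<\min J$ and $f_l$ with $l>\max J$. An edge avoiding all of them has both indices in $J$, so it is owned by $J$ or by a subinterval. Only $t-1$ such edges lie outside $T_i$. Hence $H(A\setminus T_i)\le k-|J|+t-1$.

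On the other hand, the edges $e_jf_j$ with $j\notin J$ and the first $t$ edges of $J$ form a matching of size $k-|J|+t$ within $(A\setminus T_i)\cup\{i\}$. Thus $\prwd_i\ge1$ for every agent. By Lemma~\ref{lem-order} and Theorem~\ref{th-lower}, the deficit is at least $k\ell/2=\frac12H^*\log_2k$.
\end{proof}

\section{Discussions}

Ladder rewards describe what efficiency costs in a network auction. Under IC, the worst-case cost grows linearly with the number of agents. Under WIC, it grows at most logarithmically with the number of winners, and the deficit disappears exactly when the environment has diminishing returns.

As in the single-item case, WIC does not deter overbidding, and efficiency refers to the reported valuations. We have also not given a fast algorithm for ladder rewards outside matroids. Two questions seem natural. The first is to find the exact deficit ratio for unit-demand or submodular valuations. The second is to find how much welfare a WIC mechanism must give up in a combinatorial auction in order to be WBB.

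\end{document}
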